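\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\RSS}{\mathrm{RSS}}

\title{The Minimal Penalty for Selecting the Number of Experts under Unrestricted Gating and Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We find the smallest penalty for which least squares consistently selects the number of experts in a softmax mixture-of-experts regression with unrestricted gating parameters. The experts have an analytic link and a compact parameter set, the errors are martingale differences with variance proxy $\nu^2$, and the covariates are geometrically mixing, with regular densities on a product of intervals. Let the gates depend on $d$ covariates, and put $c_1=1$ and $c_d=2d(d+1)/(2d+1)$ for $d\ge2$. A charge of $c\log n$ per expert with $c>c_d\nu^2$ is strongly consistent, even when the number of candidates grows like a small power of $n$. The constant cannot be lowered. For Gaussian errors, a link with positive derivative and one true expert with an interior parameter, we find the overfit of every candidate to first order, and the selected order diverges with the number of candidates when $c<c_d\nu^2$. For $d\ge2$, every fixed bound on the order has a strictly smaller threshold. The proof replaces local expansions by a pointwise inequality for softmax mixtures that is uniform in the gates.
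\end{abstract}

\noindent Key words and phrases: Model order selection; Minimal penalty; Non-identifiability; Mixture-of-experts models; Martingale differences; Non-compact parameter space.

\section{Introduction}
A mixture of experts \citep{jacobs1991} averages several simple regressions with softmax weights that depend on the covariates. The number of experts is usually chosen by a criterion such as BIC \citep{schwarz1978}. When there are too many experts the gates are not identified, since experts that agree with each other can divide the covariate space in any way. The gates may also become arbitrarily steep, and the model then approaches a threshold regression on a polyhedral partition. A fitting algorithm is free to use both facts to fit noise, and the penalty has to exceed what it gains.

One line of work excludes steep gates, or their analogues, by restricting the parameters. \citet{keribin2000}, \citet{olteanu2008} and \citet{rynkiewicz2012} prove consistency for mixtures and perceptrons with compact parameter sets and a fixed bound on the order. \citet{gassiat2013} remove that bound for i.i.d.\ location mixtures, and show that on a compact parameter set the minimal penalty has order $\log\log n$. Our starting point is \citet{mendes2026}, who studies penalized least squares with martingale-difference errors and $o(\log n)$ candidates. That paper assumes a linear representation of the excess directions. Its examples keep the gating parameters and transition slopes in compact sets, and it sets diverging slopes aside as a separate loss of identifiability.

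A second line of work, going back to \citet{hartigan1985}, shows that this restriction matters. For perceptrons with unbounded weights and at least two redundant units, \citet{fukumizu2003} proves a lower bound of order $\log n$ for the likelihood ratio; see also \citet{hagiwara2008}. Overfitting then has the same order as the BIC penalty, and consistency depends on a constant. For change points in an independent Gaussian sequence, \citet{yao1988} proves that Schwarz's criterion is consistent under a fixed bound on their number. These results are the closest to ours. We know of no earlier result that gives the constant for softmax gates.

This note determines it. For gates that depend on $d\ge2$ covariates and Gaussian errors of variance $\sigma^2$, the minimal charge per expert on the residual sum of squares is
\[
\frac{2d(d+1)}{2d+1}\,\sigma^2\log n ,
\]
and for $d=1$ it is $\sigma^2\log n$. Here minimal means that a larger constant works for every true order and a smaller one fails when the true order is one. We allow (i) arbitrary gating parameters, (ii) covariates that include lagged responses, and (iii) up to $n^\delta$ candidates, for a small $\delta>0$. The expert parameters stay in a compact set. Unlike \citet{mendes2026}, we use the standard softmax gates and impose mixing and density conditions on the covariates.

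Section~\ref{main} gives the assumptions and the results. Section~\ref{example} treats mixtures of autoregressions and the case of two gating variables, and Section~\ref{discussion} lists what remains open. The proof is in Section~\ref{proof}, with four auxiliary results proved in the Appendix.

\section{Main Result}\label{main}
We observe
\[
Y_i=f_0(X_i)+U_i,\qquad i=1,\dots,n,
\]
where, for some filtration $(\Z_i)$, $X_i$ is $\Z_{i-1}$-measurable and $U_i$ is $\Z_i$-measurable. The covariate space $\X\subset\R^q$ is a product of closed nondegenerate intervals, bounded or not. Write $\tilde x=(1,x')'$ and fix $1\le d\le q$. A \emph{gate} is an affine function of the first $d$ coordinates of $x$. The model with $m$ experts is
\[
\F_m=\Big\{f(x)=\sum_{j=1}^m\pi_j(x)\,\mu(\theta_j'\tilde x):\quad
\pi_j=\frac{e^{\ell_j}}{\sum_{k=1}^m e^{\ell_k}},\quad \theta_j\in\Theta,\quad \ell_j\text{ any gate}\Big\}.
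\]
The classes are nested, because an expert can be duplicated. We assume that $f_0$ belongs to one of them, and let $m_0$ be the smallest such index.

\begin{assumption}[Experts]\label{a:exp}
The set $\Theta\subset\R^{q+1}$ is compact and $\mu:\R\to\R$ is real analytic. If $\X$ is unbounded, $\mu$ and each of its derivatives grow at most polynomially.
\end{assumption}

This covers linear and logistic experts, and Poisson experts when $\X$ is bounded. Let $\bar u\le\infty$ be one plus the supremum of $|f(x)-f_0(x)|$ over $x\in\X$ and $f\in\bigcup_m\F_m$.

\begin{assumption}[Errors]\label{a:err}
There is $\nu>0$ such that $\E[\exp(uU_i/\nu^2)\mid\Z_{i-1}]\le\exp\{u^2/(2\nu^2)\}$ for all $i$ and all real $u$ with $|u|\le\bar u$.
\end{assumption}

For conditionally $N(0,\sigma^2)$ errors we take $\nu=\sigma$. When $\bar u<\infty$, every martingale difference sequence with a uniformly bounded conditional exponential moment satisfies the assumption for some $\nu$.

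\begin{assumption}[Covariates]\label{a:cov}
The sequence $(X_i)$ is strictly stationary, and for some $A\ge1$ and some integer $t_0\ge1$:
\begin{enumerate}
\item its $\beta$-mixing coefficients satisfy $\beta(b)\le Ae^{-b/A}$, and $\E\exp(|X_1|^{1/A})<\infty$;
\item given $X_1,\dots,X_i$, the vector $X_{i+t_0}$ has a Lebesgue density bounded by $A$;
\item the density $p$ of $X_1$ satisfies $0<p\le A$ on $\X$, and $p(x)\le Ap(y)$ for all $x,y\in\X$ with $|x-y|\le A^{-1}(1+|x|)^{-A}$.
\end{enumerate}
\end{assumption}

The last condition allows both a density bounded above and below on a box and a density with Gaussian tails.

Define the residual sum of squares and the \emph{overfit} of order $m$ by
\[
\RSS_n(m)=\inf_{f\in\F_m}\sum_{i=1}^n\{Y_i-f(X_i)\}^2,\qquad
\Delta_n(m)=\sum_{i=1}^nU_i^2-\RSS_n(m).
\]
Put $w(k)=k-1$ if $d=1$ or $k=1$, and $w(k)=(d+1)(k-1)-1$ otherwise. Let
\[
\kappa(m)=\max_{1\le k\le m}\min\{w(k),\,d(m-k)\},\qquad
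c_d=\begin{cases}1,&d=1,\\[2pt] \dfrac{2d(d+1)}{2d+1},&d\ge2.\end{cases}
\]
Bound the minimum by the average with weights $d/(2d+1)$ and $(d+1)/(2d+1)$, or with equal weights if $d=1$. This gives the first of the relations
\begin{equation}\label{e:kappa}
2\kappa(m)\le c_d(m-1),\qquad \lim_{m\to\infty}2\kappa(m)/m=c_d,
\end{equation}
and choosing $k$ to balance the two terms gives the second. The inequality is strict when $d\ge2$ and $m\ge2$.

\begin{theorem}[Overfit]\label{t:over}
Let Assumptions~\ref{a:exp}--\ref{a:cov} hold.
\begin{enumerate}
\item[(a)] For each $m\ge m_0$, $\limsup_n\Delta_n(m)/\log n\le2\nu^2\kappa(m-m_0+1)$ almost surely. For each $m<m_0$, $\limsup_n\Delta_n(m)/n<0$ almost surely.
\item[(b)] For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that, almost surely for all large $n$,
\[
\Delta_n(m)\le(c_d\nu^2+\varepsilon)\,m\log n+C_\varepsilon\, m\log m\qquad\text{for all }m\ge1 .
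\]
\item[(c)] Suppose also that $U_i$ given $\Z_{i-1}$ is $N(0,\sigma^2)$, that $\mu'>0$, and that $f_0(x)=\mu(\theta_0'\tilde x)$ with $\theta_0$ interior to $\Theta$. Then, for every $m\ge1$,
\[
\Delta_n(m)/\log n\to2\sigma^2\kappa(m)\qquad\text{in probability.}
\]
\end{enumerate}
\end{theorem}

The formula for $\kappa$ has a geometric reading. Let $k$ experts reproduce $f_0$, and let their steep gates partition the covariate space. Each of the other $m-k$ experts can then occupy a thin sheet along a facet of the partition and fit the noise there. A facet has $d$ degrees of freedom, and the whole partition has $w(k)$. Each degree of freedom that moves a sheet provides about $n$ nearly independent trials, and so is worth $2\sigma^2\log n$. The theorem says that no other use of the experts does better.

Let $\widehat m$ be any minimizer of
\begin{equation}\label{e:crit}
\RSS_n(m)+a_nm,\qquad 1\le m\le\bar m_n .
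\end{equation}

\begin{theorem}[Minimal penalty]\label{t:sel}
Let Assumptions~\ref{a:exp}--\ref{a:cov} hold.
\begin{enumerate}
\item[(a)] Suppose $\liminf a_n/\log n>c_d\nu^2$ and $a_n=o(n)$. There is $\delta>0$ such that $\widehat m\to m_0$ almost surely whenever $m_0\le\bar m_n\le n^\delta$ for all large $n$. If $m(\log m)^2$ is added to \eqref{e:crit}, the same holds with $\bar m_n=\infty$.
\item[(b)] Under the conditions of Theorem~\ref{t:over}(c), if $a_n\ge0$, $\limsup a_n/\log n<c_d\sigma^2$ and $\bar m_n\to\infty$, then $\widehat m\to\infty$ in probability.
\end{enumerate}
\end{theorem}

The exponent $\delta$ need not be known, since every $\bar m_n\to\infty$ with $\log\bar m_n=o(\log n)$ qualifies. Part (b) applies to constant penalties, as in AIC, and to penalties of order $\log\log n$. The model has $k_m=(q+1)m+(d+1)(m-1)$ free parameters, which leads to the following.

\begin{corollary}[BIC penalty]\label{c:bic}
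Let Assumptions~\ref{a:exp}--\ref{a:cov} hold, and suppose $n^{-1}\sum_{i\le n}U_i^2\to\sigma^2$ almost surely, where $(q+d+2)\sigma^2>c_d\nu^2$. If $\bar m_n\to\infty$ and $\log\bar m_n=o(\log n)$, the minimizer of $n\log\RSS_n(m)+k_m\log n$ over $m\le\bar m_n$ converges to $m_0$ almost surely.
\end{corollary}

Since $c_d<d+1$ and $q\ge d$, the inequality holds whenever $\nu^2\le2\sigma^2$, and in particular for Gaussian errors.

\section{Example}\label{example}
We first check the assumptions for a time series model, and then compute the thresholds for two gating variables.

\subsection{Mixtures of autoregressive experts}
Let $X_i=(Y_{i-1},\dots,Y_{i-q})$, with the coordinates in any order, let $\mu(u)=u$, and let the $U_i$ be independent $N(0,\sigma^2)$. Suppose the absolute values of the slope coefficients of each true expert sum to less than one. Then $|f_0(x)|\le\varrho\max_l|x_l|+C$ for some $0<\varrho<1$. The chain $(X_i)$ is geometrically ergodic \citep{an1996}, so its stationary version is geometrically $\beta$-mixing \citep{nummelin1982}. Iterating the bound on $f_0$ gives $|Y_i|\le\sum_{l\ge0}\varrho^{l/q}(C+|U_{i-l}|)$. Hence $\E\exp(a|X_1|^2)<\infty$ for some $a>0$.

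The density $\varphi(x\mid y)$ of $X_{i+q}$ given $X_i=y$ is a product of $q$ normal densities. It is bounded, and it satisfies $|\nabla_x\log\varphi|\le C(1+|x|+|y|)^2$. Integrating over a bounded set of $y$ gives $p(x)\ge\exp\{-C(1+|x|^2)\}$. By Jensen's inequality,
\[
a\,\E\big[|X_i|^2\mid X_{i+q}=x\big]\le\log\{C/p(x)\}\le C(1+|x|^2).
\]
Therefore $|\nabla\log p(x)|\le C(1+|x|)^2$, and Assumption~\ref{a:cov} holds with $t_0=q$. Thus BIC is strongly consistent in this model with no bound on the gates. For $d=1$ the candidates include, as limits, threshold autoregressions with arbitrarily narrow regimes.

\subsection{Two gating variables}
Take Gaussian errors and a fixed bound $\bar m\ge2$. By Theorem~\ref{t:over}(a) and (c), the threshold for $a_n/(\sigma^2\log n)$ is $\max_{2\le m\le\bar m}2\kappa(m)/(m-1)$. For $d=2$ we have
\[
\begin{array}{c|cccccccc}
m&1&2&3&4&5&6&7&8\\\hline
\kappa(m)&0&0&2&2&4&5&6&8
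\end{array}
\]
The threshold is $2$ for $3\le\bar m\le7$. This is what one gets by spending one expert on a new line and a second on the sheet along it. With eight experts, four cells arranged in a cycle provide four lines that move independently, and the threshold rises to $16/7$. It tends to $c_2=12/5$ without reaching it. A penalty that suffices for a given fixed bound can therefore fail once the bound diverges, however slowly.

\begin{remark}
Compactness of $\Theta$ is what separates the true order from smaller ones. With $t=e^x$, the function
\[
f_0(x)=\frac{t}{1+t^2}=\frac{t+t^2}{1+t+t^2+t^3}
\]
is a mixture of four linear experts. It is not a mixture of three. Indeed, suppose $(1+t^2)\sum a_j(x)t^{\lambda_j}=t\sum b_jt^{\lambda_j}$ with affine $a_j$ and $b_j>0$. Sorting the exponents modulo $2$ shows that the $\lambda_j$ occupy at least two classes, with at least two in each. Yet $f_0$ is the uniform limit, as $\varepsilon\downarrow0$, of the three-expert mixtures $t/(1+\varepsilon t+t^2)$, whose middle expert equals $1/\varepsilon$.
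\end{remark}

\section{Discussion}\label{discussion}
Theorem~\ref{t:sel} identifies the penalty that a rule must use if it is to work for every true order. For a particular $m_0\ge2$ we have only the upper bound in Theorem~\ref{t:over}(a). We do not expect it to be sharp, because each large cell then needs several experts to reproduce $f_0$. We also prove no lower bound for non-Gaussian errors, and we do not treat the critical penalty $c_d\sigma^2\log n$ when the number of candidates diverges.

Two further questions remain. We do not know whether the term $m\log m$ in Theorem~\ref{t:over}(b) is needed, and so whether BIC itself is consistent when every order is a candidate. The proof also uses the flat boundary of $\X$. A curved boundary has many small caps for an expert to occupy, and may change $\kappa$.

\section{Proof of the main result}\label{proof}
Let $N$ run over the powers of two and let $N/2<n\le N$. Fix a small $\gamma>0$ and put
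\[
L=\log N,\qquad H=N^{\gamma^3},\qquad K=\X\cap[-L^{2A},L^{2A}]^q,\qquad\|g\|^2=\int_Kg^2p .
\]
Generic positive constants $c,C$ do not depend on $N$, $m$ or $\gamma$, except in the proof of Proposition~\ref{p:lower}, where $m$ and $\gamma$ are fixed. Inequalities are meant for $N\ge N_0(\gamma)$, so powers of $L$ are smaller than $H$. We take $\gamma$ so small that each of the finitely many factors $H^C$ below is at most $N^{\gamma/4}$. Lebesgue measure is written $|B|$, and $p(B)=\int_Bp$.

Let $\G_m=\F_m-f_0$. Its members are bounded by $L^C$ on $K$. For a sequence $u=(u_i)$ put
\[
\Gamma_n(u)=\sum_{i\le n}(2U_iu_i-u_i^2),
\]
and write $\Gamma_n(g)$ when $u_i=g(X_i)$. Then $\Delta_n(m)=\sup_{g\in\G_m}\Gamma_n(g)$. We use the following standard tools.

\emph{Ville's inequality.} If $u$ is predictable and $|u_i|\le\bar u$, then $\exp\{\Gamma_n(u)/(2\nu^2)\}$ is a supermartingale by Assumption~\ref{a:err}. Hence
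\begin{equation}\label{e:ville}
\Pr\{\sup\nolimits_n\Gamma_n(u)\ge2\nu^2y\}\le e^{-y}.
\end{equation}

\emph{Coupling.} Let $b=\lceil L^2\rceil$. By the lemma of \citet{berbee1979}, outside one event of probability $N\beta(b)$, the variables $X_1,\dots,X_N$ agree with variables that are i.i.d.\ along each residue class modulo $b$. Apply Bernstein's inequality to each class. For $0\le\phi\le\bar\phi$ and $n'\le N$, outside a further event of probability $2be^{-y}$,
\begin{equation}\label{e:bern}
\Big|\sum_{i\le n'}\phi(X_i)-n'\E\phi(X_1)\Big|\le\{2n'\E\phi(X_1)\,\bar\phi by\}^{1/2}+\bar\phi by .
\end{equation}
With $y=CmL$, the right side is at most $n'\E\phi(X_1)/2+\bar\phi mL^4$, and the bound can be used for $N^{Cm}$ functions at once.

\emph{Sign patterns.} Any $s$ polynomials of degree at most $b$ in $w$ real variables take at most $(Cbs)^w$ sign patterns in $\{-1,0,1\}^s$ \citep{warren1968,pollack1993}. We combine this with an argument of \citet{dudley1978}: if a random test distinguishes each pair among $M$ objects with probability at least $\varepsilon$, then some $\lceil2\varepsilon^{-1}\log M\rceil$ tests distinguish all pairs.

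\emph{Contractions and convex bodies.} For a contraction $T$ on a Hilbert space and a polynomial $\chi$, the operator norm of $\chi(T)$ is at most the maximum of $|\chi|$ on the complex unit disc \citep{vonneumann1951}. By John's theorem, a convex body in $\R^d$ has an affine image lying between concentric balls of radii $1$ and $d$, called its John position.

The theorems follow from four propositions. The first says that a mixture with a small norm can be large at a point only if some expert that is active there is active on a small set. It is a pointwise Nikolskii inequality, of the kind proved for unweighted exponential sums on an interval by \citet{borwein2000}.

\begin{proposition}\label{p:point}
Let $z\in K$, $\Lambda\ge1$, $0<\eta\le1/(4\Lambda)$ and $K_z=z+\eta(K-z)$. Let $g=\sum_{j\le m}\pi_jh_j$, with arbitrary gates. Suppose that on $K_z$ each $h_j$ is bounded by $\varepsilon e^{\Lambda/2}$ and is within $\varepsilon$ of a polynomial of degree less than $r$. Suppose also that
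\[
E_j=\{x\in K:\ell_j(x)\ge\max\nolimits_k\ell_k(x)-4\Lambda\}
\]
has volume at least $v>0$ for every $j$ with $\pi_j(z)>e^{-\Lambda}$. Then
\[
|g(z)|\le2m\varepsilon+C\,(mr/\eta)^C\Big\{\frac1v\int_{K_z}(|g|+\varepsilon)^2\,dx\Big\}^{1/2}.
\]
\end{proposition}

The second counts the possible positions of the sets on which the experts are active.

\begin{proposition}\label{p:cells}
For $m\le H$ there is a deterministic list of at most $N^{\kappa(m)}H^{Cm}$ tuples $(B_1,\dots,B_m)$ of Borel subsets of $K$ with the following property. For any gates and any $\Lambda>0$, put $W_j=\{x\in K:\ell_j(x)>\max_k\ell_k(x)-\Lambda\}$. Then some tuple in the list satisfies
\[
W_j\subset B_j,\qquad|B_j|\le H^C(|W_j|+1/N),\qquad j=1,\dots,m .
\]
\end{proposition}

The third bounds the overfit by the number of envelopes needed to dominate the class. The fourth is the lower bound.

\begin{proposition}\label{p:env}
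For each $N$ and $m\le H$, let $\mathcal V_{N,m}$ be a deterministic family of at most $N^{Cm}$ functions $F\ge N^{-1/2}$ on $K$ with $\|F\|^2\le H^C/N$. Almost surely for all large $N$, the following hold for all $N/2<n\le N$ and all $g\in\G_m$.
\begin{enumerate}
\item[(i)] For all $m\ge1$, $\Gamma_n(g)\le CmL$.
\item[(ii)] For all $m\le H$, $\Gamma_n(g)\le(H^2-N\|g\|^2)/8$.
\item[(iii)] For all $m\le H$, if $|g|\le F$ on $K$ for some $F\in\mathcal V_{N,m}$, then
$\Gamma_n(g)\le2\nu^2\log\#\mathcal V_{N,m}+C\gamma mL$.
\end{enumerate}
\end{proposition}

\begin{proposition}\label{p:lower}
Under the conditions of Theorem~\ref{t:over}(c), for each $m$ and $\varepsilon>0$,
$\Pr\{\Delta_n(m)\ge(2\sigma^2\kappa(m)-\varepsilon)\log n\}\to1$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{t:over}]
Put $\Lambda=L^{2A+2}$. Say that $f\in\F_m$ has $m'$ \emph{effective gates} if, in some parametrization, one can select $m'$ of its gates so that every gate is within $\Lambda$ of a selected one, uniformly on $K$. This always holds with $m'=m$.

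Let $m\le H$, let $f$ have $m'$ effective gates, and let $g=f-f_0$ satisfy $\|g\|^2\le H^2/N$. Apply Proposition~\ref{p:cells} to the selected gates, with $2\Lambda$ in place of $\Lambda$. Fix $z\in K$. Suppose $\pi_j(z)>e^{-\Lambda}$, and let $\ell_{j'}$ be a selected gate within $\Lambda$ of $\ell_j$. Then $z\in W_{j'}\subset E_j$. So Proposition~\ref{p:point} applies with $v=\min\{|W_{j'}|:z\in W_{j'}\}$ and $h_j=\mu(\theta_j'\tilde x)-f_0$. We take $\eta=1/H$, $\varepsilon=N^{-2}$ and $r=\lceil3/\gamma^3\rceil$, using Taylor polynomials at $z$. By Assumption~\ref{a:cov}, $\int_{K_z}g^2dx\le A\|g\|^2/p(z)$. Hence $g(z)^2\le H^C/\{Np(z)v\}$. Since also $|g|\le L^C$ and $p\le A$, we may replace $v$ by $v+1/N$. It follows that $|g|\le F$ on $K$, where
\[
F^2=\frac1N+\frac{H^C}{Np}\sum_{j':\,|B_{j'}|>0}\frac{\one_{B_{j'}}}{|B_{j'}|}.
\]
There are at most $N^{\kappa(m')}H^{Cm}$ such functions, and each has $\|F\|^2\le H^C/N$. Functions with $\|g\|^2>H^2/N$ have $\Gamma_n(g)<0$, by Proposition~\ref{p:env}(ii). So Proposition~\ref{p:env}(iii) gives
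\begin{equation}\label{e:main}
\Gamma_n(f-f_0)\le2\nu^2\kappa(m')L+C\gamma mL
\end{equation}
for every $f\in\F_m$ with $m'$ effective gates.

For (b), use \eqref{e:main} with $m'=m$, together with \eqref{e:kappa}, when $m\le H$. When $m>H$, Proposition~\ref{p:env}(i) gives $\Delta_n(m)\le CmL\le C\gamma^{-3}m\log m$. It remains to take $\gamma$ small.

For (a), fix $m$ and consider a sequence in $\F_m$ that converges to $f_0$ in $L^2$ of a cube in $\X$. Pass to a subsequence along which the expert parameters converge, and along which the coefficient vector of each difference $\ell_i-\ell_j$ either converges or diverges with a limiting direction. The convergent differences divide the experts into classes. Choose a closed ball in the cube that avoids the zero sets of the limiting directions. On it, each divergent difference tends uniformly to $+\infty$ or to $-\infty$, so in the limit one class carries all the weight. If this class has $k$ members, then $f_0$ agrees on the ball with an element of $\F_k$. By analyticity they agree everywhere, so $k\ge m_0$.

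For $m<m_0$ this is impossible. Thus $\|f-f_0\|$ is bounded away from zero on $\F_m$, and Proposition~\ref{p:env}(ii) gives the second claim in (a). For $m\ge m_0$, it shows that along the subsequence $m_0$ of the gates have differences with bounded coefficients. These differences are eventually smaller than $\Lambda$ on $K$. Consequently, for all large $N$, every $f\in\F_m$ with $\|f-f_0\|^2\le H^2/N$ has $m-m_0+1$ effective gates. Apply \eqref{e:main} and let $\gamma\downarrow0$ along a sequence.

Part (c) follows from (a) and Proposition~\ref{p:lower}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:sel} and Corollary~\ref{c:bic}]
Since $\Delta_n(m_0)\ge0$, it suffices for (a) to show that eventually $\Delta_n(m)<a_n(m-m_0)$ for every candidate $m\ne m_0$. For each fixed $m$ this follows from Theorem~\ref{t:over}(a), \eqref{e:kappa} and $a_n=o(n)$. Choose $\varepsilon>0$ with $a_n\ge(c_d\nu^2+3\varepsilon)\log n$ eventually, and put $\delta=\varepsilon/C_\varepsilon$. For $m\le n^\delta$, Theorem~\ref{t:over}(b) gives $\Delta_n(m)\le(c_d\nu^2+2\varepsilon)m\log n$. This is less than $a_n(m-m_0)$ once $m$ exceeds a constant. With the added penalty no bound on $m$ is needed, because $C_\varepsilon m\log m\le m(\log m)^2-m_0(\log m_0)^2$ for large $m$.

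For (b), let $\limsup a_n/\log n<a<c_d\sigma^2$ and fix $M$. By \eqref{e:kappa} there is $m$ with $2\sigma^2\kappa(m)-am>2\sigma^2\kappa(M)$. By Theorem~\ref{t:over}(c), with probability tending to one the criterion at $m$ is smaller than at every order up to $M$.

For the corollary, Theorem~\ref{t:over}(b) gives $\RSS_n(m)/n\to\sigma^2$ uniformly over $m_0\le m\le\bar m_n$. So, uniformly in that range,
\[
n\log\{\RSS_n(m_0)/\RSS_n(m)\}=\{\sigma^{-2}+o(1)\}\{\Delta_n(m)-\Delta_n(m_0)\},
\]
and the argument for (a) applies with $a_n\sim(q+d+2)\sigma^2\log n$. Orders below $m_0$ lose an amount of order $n$.
\end{proof}

\appendix
\section{Proof of the auxiliary results}

\begin{proof}[Proof of Proposition~\ref{p:point}]
We annihilate the numerator of $g$ by a product of difference operators, each with norm close to one. Subtract a constant from the gates so that $\sum_je^{\ell_j(z)}=1$. Write $\ell_j(z+y)=\dot\ell_j(y)-\delta_j$, with $\dot\ell_j$ linear and $\delta_j\ge0$. Let $J=\{j:\delta_j<\Lambda\}$, let $P_j$ be the approximating polynomials, and put
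\[
u(y)=\sum_{j\in J}e^{\ell_j(z+y)}P_j(z+y),\qquad
\Phi(y,s)=\max_{j\le m}\{\dot\ell_j(y)-s\delta_j\}.
\]
Then $|g(z)-u(0)|\le2m\varepsilon$. For $0\le s\le1/2$ we have $\ell_j(z+y)\le\Phi(y,s)-\delta_j/2$. Therefore
\begin{equation}\label{e:u}
|u(y)|e^{-\Phi(y,s)}\le m\{|g(z+y)|+\varepsilon\}\qquad(z+y\in K_z,\ 0\le s\le1/2).
\end{equation}

We need a polynomial of the kind used by \citet{halasz1983}. Put $a=1/(2mr)$, $\rho=1-a$ and
\[
\chi(t)=\Big\{(1-t)\,\frac{1-(\rho t)^{1/a^2}}{1-\rho t}\Big\}^r=1+\sum_{i=1}^b\chi_it^i,\qquad b=r/a^2 .
\]
It is divisible by $(1-t)^r$. On the unit disc, $|1-t|/|1-\rho t|\le2/(1+\rho)\le1+a$, and $\rho^{1/a^2}\le a$. Hence $|\chi|\le(1+a)^{2r}\le e^{1/m}$ there, and $\sum_i\chi_i^2\le e^2$.

Put $\tau=\eta/(mb)$ and $\Psi(y,i)=\Phi(y,i\tau)-4\Lambda i\tau$. Let $\mathcal H$ be the Hilbert space of functions $\phi$ on $\R^q\times\{0,1,\dots\}$ with
\[
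\|\phi\|_{\mathcal H}^2=\sum_i\int|\phi(y,i)|^2e^{-2\Psi(y,i)}\,dy<\infty .
\]
For $j\in J$ and $x\in E_j$ define
\[
(T_{j,x}\phi)(y,i)=e^{-\tau\dot\ell_j(x-z)}\,\phi(y+\tau(x-z),i+1).
\]
The function $\Phi$ is sublinear, and $\Phi(x-z,1)=\max_k\ell_k(x)\le\dot\ell_j(x-z)+4\Lambda$. So
\begin{equation}\label{e:psi}
\Psi(y+\tau(x-z),i+1)\le\Psi(y,i)+\tau\dot\ell_j(x-z),
\end{equation}
and $T_{j,x}$ is a contraction on $\mathcal H$. Let $Q_j$ be the average of $\chi(T_{j,x})$ over $x$ uniform in $E_j$. By von Neumann's inequality its norm is at most $e^{1/m}$.

The same formulas define commuting operators on all locally bounded Borel functions. Regard $u$ as a function of $(y,i)$ that does not depend on $i$. On the $j$th term of $u$, the operator $T_{j,x}$ just translates the polynomial $P_j$. So $Q_j$ annihilates this term, and $\prod_{j\in J}Q_ju=0$. Telescoping gives
\begin{equation}\label{e:tel}
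u(0)=\sum_{j\in J}\Big[(I-Q_j)\prod_{k\in J,\,k<j}Q_k\,u\Big](0,0).
\end{equation}
By convexity of $K$, the right side involves only arguments with $i\le mb$ and $z+y\in K_z$. We may therefore replace $u$ by the function $\tilde u$ that equals $u$ at such arguments and vanishes elsewhere. By \eqref{e:u} and $4\Lambda\eta\le1$,
\[
\|\tilde u\|_{\mathcal H}^2\le e^2(mb+1)m^2\int_{K_z}(|g|+\varepsilon)^2\,dx .
\]
Finally, \eqref{e:psi} gives $\Psi(i\tau(x-z),i)\le i\tau\dot\ell_j(x-z)$. For $i\ge1$, the vector $i\tau(x-z)$ has density at most $\tau^{-q}/v$. By the Cauchy--Schwarz inequality,
\[
|[(I-Q_j)\phi](0,0)|\le\sum_{i=1}^b\frac{|\chi_i|}{|E_j|}\int_{E_j}\big(|\phi|e^{-\Psi}\big)(i\tau(x-z),i)\,dx\le e\,(\tau^qv)^{-1/2}\|\phi\|_{\mathcal H}.
\]
Each product of the $Q_k$ in \eqref{e:tel} has norm at most $e$. The result follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:cells}]
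The $W_j$ are cylinders over the first $d$ coordinates, and the other factor of $K$ has volume between $c$ and $L^C$. So we may take $q=d$. The case $m=1$ is trivial. For $m\ge2$, let $k<m$ be the largest index with $w(k)\le d(m-k)$. Then
\begin{equation}\label{e:k}
\max\{w(k),\,d(m-k-1)\}\le\kappa(m).
\end{equation}
We describe a tuple by a sequence of choices and count them. At a cost of $m!\le H^m$, order the experts so that $|W_1|\ge\dots\ge|W_m|$. Choose a power of two $v$ between $|W_{k+1}|+1/N$ and twice that number. For each $j$, choose a power of two $v_j$ between $\max\{|W_j|,v\}$ and twice that number. Each of these has at most $CL$ possible values.

\emph{Step 1: the partition defined by the first $k$ gates.} Label $x\in K$ by the first index $a\le k$ that maximizes $\ell_a(x)$, and let $D_a$ be the set with label $a$. Let the distance between two such partitions be the volume on which their labels differ.

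The labels of $s$ points are determined by the signs of at most $sk^2$ linear forms in the $(d+1)(k-1)$ coefficients of $\ell_a-\ell_1$, $2\le a\le k$. These signs are unchanged by positive scaling, so a nonzero coefficient may be set to $\pm1$. For $d=1$ we use instead that the $D_a$ are intervals. In either case there are at most $H^{Cm}s^{w(k)}$ labellings. Dudley's argument with uniform points of $K$ shows that a $v$-separated family of $M\ge2$ partitions satisfies $M\le H^{Cm}(v^{-1}\log M)^{w(k)}$. Hence $\log M\le CmL$, and then
\[
M\le H^{Cm}v^{-w(k)} .
\]
From a maximal such family, fixed in advance, choose a partition $(D_a')$ within $v$ of $(D_a)$.

\emph{Step 2: each $W_j$ lies in one of few convex sets of volume $H^Cv_j$.} This step is a form of the cap covering of \citet{barany1988}. Let $z\in W_j\cap D_a'$. The set $\Pi=\{\ell_j>\ell_a-\Lambda\}$ is a half-space or the whole space, and it contains $z$. A point of $\Pi\cap D_a$ lies in $W_j$ if $\ell_a$ is the largest of all $m$ gates there. Otherwise it lies in some $W_i$ with $i>k$. Hence $|\Pi\cap D_a'|\le|W_j|+mv\le2mv_j$.

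The closure of $D_a'$ is a polytope $\{x:\lambda(x)\ge0\text{ for all }\lambda\in\mathcal A\}$. Here $\mathcal A$ consists of at most $m+2d$ affine functions with unit gradients, each vanishing somewhere on $K$. The set
\[
\mathcal M=\{y:|\nabla\lambda\cdot y|\le\lambda(z)\text{ for all }\lambda\in\mathcal A\}
\]
is symmetric, and $z+\mathcal M$ lies in the polytope. At least half of $z+\mathcal M$ lies in $\Pi$, so $|\mathcal M|\le4mv_j$.

If $\lambda(z)\le1/N$ for some $\lambda\in\mathcal A$, then $z$ lies in the slab $K\cap\{0\le\lambda\le1/N\}$, of volume at most $L^Cv_j$. Otherwise choose $\lambda_1,\dots,\lambda_d\in\mathcal A$ to maximize the absolute determinant of the vectors $\nabla\lambda_i/\lambda_i(z)$. By Cramer's rule, every $\nabla\lambda/\lambda(z)$ is a combination of these vectors with coefficients in $[-1,1]$. So $\mathcal M$ contains $\{y:|\nabla\lambda_i\cdot y|\le\lambda_i(z)/d,\ i\le d\}$. Rounding each $\lambda_i(z)$ up to a power of two $2^{e_i}$, we find that $z$ lies in a parallelepiped $\{0\le\lambda_i\le2^{e_i},\ i\le d\}$ of volume at most $Cmv_j$. Each $e_i$ has at most $CL$ possible values.

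Thus $W_j$ is covered by $M_1\le H^C$ convex sets of volume at most $H^Cv_j$, which depend only on $(D_a')$ and $v_j$. If $W_j$ is empty, choose $B_j=\emptyset$. Otherwise $W_j$ is convex with positive volume, and one of these sets, $R$, contains a fraction $1/M_1$ of it. When $W_j$ is in John position, $R\cap W_j$ contains a ball of radius $c/M_1$. Therefore
\[
W_j\subset R^*=R+CM_1(R-R),\qquad|R^*|\le CM_1^d|R|\le H^Cv_j .
\]
There are at most $H^C$ choices of $R^*$.

\emph{Step 3: the position inside $R^*$.} Put $R^*$ in John position, centred at the origin, and let $\rho=\min\{1,(|W_j|+1/N)/|R^*|\}$, with volumes in the original coordinates. By John's theorem, $W_j$ lies in a box $\{|\lambda_i|\le\rho_i,\ i\le d\}$. Here the $\lambda_i$ are affine with orthonormal gradients and bounded constant terms, the $\rho_i$ are at most $C$, and $\prod_i\rho_i\le C\rho$. Enlarging the $\rho_i$, we may take them to be powers of two with $c\rho\le\prod_i\rho_i\le C\rho$.

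The affine functions with unit gradient and bounded constant term have a $\rho_i$-net, in the supremum norm on $R^*$, with at most $C\rho_i^{-d}$ members. Replace $\lambda_i$ by a nearest member $\lambda_i'$, and put
\[
B_j=K\cap R^*\cap\{|\lambda_i'|\le2\rho_i,\ i\le d\}.
\]
This set contains $W_j$ and lies in the box enlarged threefold. So $|B_j|\le C(|W_j|+1/N)$ in the original coordinates. For $j\le k+1$ we have $\rho\ge H^{-C}$, so the step costs $H^C$ choices. For $j>k+1$ we have $\rho\ge H^{-C}/(Nv)$, so it costs $H^C(Nv)^d$.

For given $v$, the total number of choices is at most $H^{Cm}v^{-w(k)}(Nv)^{d(m-k-1)}$. Since $1/N\le v\le L^C$, \eqref{e:k} bounds this by $N^{\kappa(m)}H^{Cm}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:env}]
Let $S=\{x\in K:p(x)\ge1/(NH)\}$. Outside an event of probability $H^{-1/2}$, the coupling behind \eqref{e:bern} succeeds, and $X_i\in S$ and $|U_i|\le L^2$ for all $i\le N$. We work outside this event. For $m>N^2$, claim (i) is then immediate from $\Gamma_n(g)\le\sum U_i^2$. For each $m\le N^2$, the further exceptional events below have total probability $O(N^{-3})$, apart from one of probability $H^{-3}$ that is needed only for $m\le H$. All these probabilities are summable over $m$ and over dyadic $N$, so the Borel--Cantelli lemma applies.

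\emph{Step 1: a fine net.} Divide $K$ into a grid of boxes with sides of order $N^{-12}$. Call two parameter vectors equivalent if two conditions hold. First, their expert parameters lie in the same cubes of a grid of mesh $N^{-3}$. Second, they give the same sign to $\ell_i(x)-\ell_j(x)-y$ for all $i,j$, all vertices $x$ of the boxes, and all multiples $y$ of $N^{-3}$ in $[-6L,6L]$. By the bound on sign patterns there are at most $N^{Cm}$ classes. Choose a representative of each, and write $g_1$ for the representative of $g$.

Let $B(g_1)$ be the union of the boxes at whose vertices one of these signs is not constant. Each such box meets one of at most $13m^2LN^3$ hyperplanes, so $|B(g_1)|\le N^{-4}$. On any other box the signs are constant throughout. There the two vectors of softmax weights differ by at most $CN^{-3}$ in $\ell^1$. Hence
\begin{equation}\label{e:fine}
|g-g_1|\le N^{-2}\quad\text{on }K\setminus B(g_1).
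\end{equation}

If a set $B$ contains $t_0k$ sample points, it contains $k$ whose times are at least $t_0$ apart. For fixed such times this has probability at most $(A|B|)^k$. A union bound with $k=Cm$ shows that every $B(g_1)$ contains at most $Cm$ sample points. Specify the times of these points, and the values of $g$ there, rounded towards zero to multiples of $N^{-2}$. Then every vector $(g(X_i))_{i\le N}$ is within $N^{-2}$, in each coordinate, of one of $N^{Cm}$ predictable sequences bounded by $\bar u$. By \eqref{e:ville}, both $\Gamma_n(g)$ and $\Gamma_n(g/2)$ are at most $CmL$. This proves (i).

Next, $\Gamma_n(g)=2\Gamma_n(g/2)-\frac12\sum_{i\le n}g(X_i)^2$. By \eqref{e:fine}, and by \eqref{e:bern} for the functions $g_1^2\one_K$,
\[
\sum_{i\le N/2}g(X_i)^2\ge N\|g\|^2/4-mL^C .
\]
This proves (ii). From now on $m\le H$.

\emph{Step 2: a coarse net under each envelope.} We approximate $f(x)$ as follows. Let $j^*$ be the first index maximizing $\ell_j(x)$, and discard the experts with $\ell_j(x)<\ell_{j^*}(x)-6L$. For the others, replace $\exp\{\ell_j(x)-\ell_{j^*}(x)\}$ by the Taylor polynomial of the exponential of degree $CL$, with error below $N^{-12}$. Replace $\mu(\theta_j'\tilde x)$ by its Taylor polynomial in $\theta_j$ of degree $\lceil3/\gamma^3\rceil$, about the nearest point of a $1/H$-net of $\Theta$. The resulting function $\tilde f$ is within $N^{-2}$ of $f$ on $K$. Put $\tilde g=\tilde f-f_0$.

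Given $s$ pairs $(x,y)$, the choices of $j^*$, of the discarded experts and of the net points divide the parameter space into at most $(Hs)^{Cm}$ pieces. On each piece, the sign of $\tilde g(x)-y$ is that of a polynomial of degree $CL$ in the parameters. So there are at most $(Hs)^{Cm}$ sign patterns in all.

Fix $F\in\mathcal V_{N,m}$, and take $M$ functions in $\G_m$ that are bounded by $F$ and are $N^{-1/2-2\gamma}$-separated in $\|\cdot\|$. Their approximations are bounded by $2F$. Draw $(x,y)$ from the density proportional to $F(x)p(x)$ on $\{x\in K,\ |y|\le2F(x)\}$. The sign of $\tilde g(x)-y$ distinguishes two of the functions with probability at least $\|\tilde g-\tilde g'\|^2/(16\|F\|^2)\ge N^{-5\gamma}$. Dudley's argument gives $M\le(HN^{5\gamma}\log M)^{Cm}$, and so $M\le N^{C\gamma m}$. Fix a maximal such family for each $F$.

\emph{Step 3: rare sets contain few observations.} Consider a fixed family of at most $N^{C_0m}$ sets $B\subset S$ with $p(B)\le N^{-1-\gamma}$. We claim that, with probability $1-O(N^{-3})$, each contains at most $Cm/\gamma^2$ sample points.

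Put $k_1=\lceil(C_0+4)m/\gamma\rceil$ and $b_1=\lceil k_1L^2\rceil$. By mixing, the probability that $B$ is visited at $k_1$ times at least $b_1$ apart is at most
\[
N^{k_1}\{p(B)^{k_1}+k_1\beta(b_1)\}\le2N^{-(C_0+4)m}.
\]
Otherwise all visits fall in $k_1$ time windows of length $b_1$. Since $B\subset S$, we have $|B|\le HN^{-\gamma}$. The probability that some $k_1$ such windows contain $k_2$ visits at least $t_0$ apart is thus at most
\[
N^{k_1}(k_1b_1AHN^{-\gamma})^{k_2}\le N^{k_1-\gamma k_2/2}.
\]
Taking $k_2=\lceil4k_1/\gamma\rceil$ and summing over the family proves the claim.

\emph{Step 4: proof of (iii).} Let $|g|\le F$, and let $g_0$ be a member of the coarse net for $F$ within $N^{-1/2-2\gamma}$ of $g$. By \eqref{e:fine}, $\|g_1-g_0\|\le2N^{-1/2-2\gamma}$. Put
\[
B=S\cap\big(B(g_1)\cup\{|g_1-g_0|>N^{-\gamma}\}\big),\qquad h=(g_1-g_0)\one_{S\setminus B},\qquad O_F=\{F>H^{-2}\}.
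\]
These objects range over at most $N^{Cm}$ possibilities. By Markov's inequality, $p(B)\le N^{-1-\gamma}$ and $p(O_F)\le H^C/N$. By Step 3, $B$ contains at most $Cm/\gamma^2$ sample points. By \eqref{e:bern}, $O_F$ contains at most $H^C$ sample points, and
\[
\sum_{i\le N}h(X_i)^2\le H^2N^{-2\gamma},\qquad\sum_{i\le N}g_0(X_i)^2\le H^C .
\]
Apply \eqref{e:ville} to $N^\gamma h$, which is bounded by one. We obtain
\[
2\sum_{i\le n}U_ih(X_i)\le N^{-\gamma}CmL+N^\gamma\sum_{i\le n}h(X_i)^2\le1 .
\]
Also $2\sum_{i\le N}|g_0h|(X_i)\le1$, by the Cauchy--Schwarz inequality.

Define $u_i=g_0(X_i)$ unless $X_i\in B\cap O_F$. In that case let $u_i$ be $g(X_i)$ rounded towards zero to a multiple of $H^{-2}$. If $X_i\notin B$, then $g(X_i)$ is within $N^{-2}$ of $u_i+h(X_i)$. If $X_i\in B$, it is within $2H^{-2}$ of $u_i$, because both $g$ and $g_0$ are bounded by $F$. The preceding bounds give $\Gamma_n(g)\le\Gamma_n(u)+3$.

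To count the sequences $u$, record each exceptional time by its rank among the visits to $O_F$. The event that time $i$ is the $l$th such visit belongs to $\Z_{i-1}$. So every choice of $F$, $g_0$, ranks and rounded values defines a predictable sequence. The number of choices needed is at most
\[
\#\mathcal V_{N,m}\cdot N^{C\gamma m}\cdot(H^C)^{Cm/\gamma^2}\le\#\mathcal V_{N,m}\cdot N^{C\gamma m}.
\]
Apply \eqref{e:ville} to all of them, with $y$ equal to the logarithm of this number plus $3\log H$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:lower}]
Rescale so that $\sigma=1$, and use the notation of Section~\ref{proof} with $N=n$. Since $\Delta_n(m)\ge0$, we may assume $\kappa(m)>0$. Let $k\ge2$ attain the maximum that defines $\kappa(m)$.

\emph{Step 1: a partition with many movable facets.} Number $k$ gates $\ell_0,\dots,\ell_{k-1}$. Call an edge $e=\{a,b\}$ a \emph{facet} if $\ell_a-\ell_b$ is not constant and, at some interior point of $\X$, $\ell_a$ and $\ell_b$ are equal and exceed the other gates. Let $\Pi_e$ be the hyperplane $\{\ell_a=\ell_b\}$. Being a facet is stable under small perturbations. We seek at most $m-k$ facets with distinct hyperplanes, such that the map from the gates to $(\Pi_e)_e$ has a differential of rank at least $\kappa(m)$. For $d=1$, take $k$ consecutive intervals and $\kappa(m)$ of the breakpoints between them.

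For $d\ge2$ the count is of the type that occurs in scene analysis \citep{whiteley1989}. Move the origin to an interior point of $\X$, and take
\[
\ell_0=0,\qquad\ell_a(x)=x_1\cos\alpha_a+x_2\sin\alpha_a-\varepsilon_0,\qquad0<\alpha_1<\dots<\alpha_{k-1}<1,
\]
with $\varepsilon_0>0$ small. All edges $\{0,a\}$ and $\{a,a+1\}$ are facets. Perturb the gates to generic position. List the edge $\{0,1\}$ first. Then list the edges of the path $1,2,\dots,d+1,0$, then those of the path $d+1,d+2,\dots,2d+1,0$, and so on, until all vertices are used. Each path has $d$ new vertices, except that the last may have fewer.

An edge that brings in a new vertex raises the rank by $d$. Now consider a whole path with $i\le d$ new vertices, and an infinitesimal change of only these $i$ gates that fixes its $i+1$ hyperplanes. Along each edge, the change of $\ell_a-\ell_b$ must equal $t_e(\ell_a-\ell_b)$ for some scalar $t_e$. Summing along the path gives $\sum_et_e(\ell_a-\ell_b)=0$. These $i+1\le d+1$ affine functions are linearly independent, by genericity, so the change is zero. The path therefore raises the rank by at least $(d+1)i$.

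It follows that every edge, except possibly the last, raises the rank by exactly $d$, and that the whole list has rank at least $d+(d+1)(k-2)=w(k)$. Let $\mathcal E$ consist of the first $m-k$ edges, or of the whole list if it is shorter. Its rank is at least $\min\{d(m-k),w(k)\}=\kappa(m)$.

Let $\kappa_e\ge1$ be the increase in rank due to $e$. We can choose $\kappa_e$ local coordinates of each $\Pi_e$ so that all the chosen coordinates have independent differentials. Let $\omega$ and $\omega'$ be independent gate vectors, uniform on a small fixed ball around our configuration. The chosen coordinates then have a bounded joint density. Call $e$ \emph{shared} if the normalized coefficients of $\Pi_e(\omega)$ and $\Pi_e(\omega')$ are within $n^{-1+2\gamma}$. For each $\mathcal E'\subset\mathcal E$,
\begin{equation}\label{e:share}
\Pr(\text{all }e\in\mathcal E'\text{ are shared})\le C\prod_{e\in\mathcal E'}n^{-(1-2\gamma)\kappa_e}.
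\end{equation}

\emph{Step 2: the alternatives.} Give the $k$ experts the parameter $\theta_0$. For each $e=\{a,b\}\in\mathcal E$, add an expert with gate $(\ell_a+\ell_b)/2+\rho$, where $\rho=n^{-1+\gamma}$. Let $S_e\subset K$ be the set on which this gate is strictly the largest. The $S_e$ are disjoint. Each lies within $C\rho$ of $\Pi_e$, and has volume at least $c\rho$ inside a fixed compact subset of $\X$. Raise the intercept of the new expert by $t_e>0$, and put
\[
g_{e,\omega}(x)=\{\mu(\theta_0'\tilde x+t_e)-f_0(x)\}\one_{S_e}(x),\qquad g_\omega=\sum_{e\in\mathcal E}g_{e,\omega}.
\]
Since $\mu'>0$, we can choose $t_e\le CL^{1/2}n^{-\gamma/2}$ so that
\[
n\|g_{e,\omega}\|^2=s_e:=2(1-3\gamma)\kappa_eL .
\]
The new parameters lie in $\Theta$, and $|g_{e,\omega}|\le L^Cn^{-\gamma/2}$. Multiplying all gates by a factor that tends to infinity exhibits $g_\omega$ as a limit of elements of $\G_m$, almost everywhere on $K$. By Fubini's theorem, when all $X_i$ lie in $K$ we have, almost surely, $\Delta_n(m)\ge\Gamma_n(g_\omega)$ for almost every $\omega$.

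Two slabs of width $C\rho$ whose hyperplanes are $n^{-1+2\gamma}$ apart overlap, inside $K$, in volume at most $L^C\rho n^{-\gamma}$. Therefore
\begin{equation}\label{e:overlap}
n\int g_{e,\omega}\,g_{e',\omega'}\,p\le L^Cn^{-\gamma}\qquad\text{unless }e=e'\text{ is shared}.
\end{equation}

\emph{Step 3: a truncated second moment.} The method is standard in detection problems \citep{ingster2003}; we adapt it to the dependent covariates. Let $g$ be a combination, with coefficients in $[-2,2]$, of the $g_{e,\omega}$ and $g_{e,\omega'}$. Put
\begin{gather*}
M(g)=\sum_{i\le n}U_ig(X_i),\qquad\mathcal L(g)=\exp\{M(g)-n\|g\|^2/2\},\\
\Omega(g)=\Big\{\Big|\sum_{i\le n}g(X_i)^2-n\|g\|^2\Big|\le n^{-\gamma/4}\Big\}.
\end{gather*}
By \eqref{e:bern} with $y=L^2$, $\Pr\{\Omega(g)^c\}\le e^{-cL^2}$. Stop the martingale $\exp\sum_i\{U_ig(X_i)-g(X_i)^2/2\}$ just before $\sum_ig(X_i)^2$ exceeds $n\|g\|^2+1$. This is a stopping rule, because $X_i$ is predictable. The stopped martingale has mean one and second moment at most $n^C$, and it equals $\{1+o(1)\}\mathcal L(g)$ on $\Omega(g)$. By the Cauchy--Schwarz inequality, uniformly in $g$,
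\begin{equation}\label{e:one}
\E[\mathcal L(g)\one_\Omega]=1+o(1)\qquad\text{if }\Omega\subset\Omega(g)\text{ and }\Pr(\Omega^c)\le Ce^{-cL^2}.
\end{equation}

Let $A_\omega$ be the event that $\Omega(g_\omega)$ holds and $|M(g_{e,\omega})-s_e|\le L^{2/3}$ for all $e$. Put $Z_\omega=\mathcal L(g_\omega)\one_{A_\omega}$, and note that $Z_\omega\le n^C$. With $t=\pm L^{-1/2}$, disjointness of the supports gives
\[
\mathcal L(g_\omega)\exp[t\{M(g_{e,\omega})-s_e\}]=\mathcal L(g_\omega+tg_{e,\omega})\,e^{t^2s_e/2}.
\]
Apply \eqref{e:one} on the intersection of $\Omega(g_\omega)$ with the events $\Omega(g_\omega+tg_{e,\omega})$. It shows that each constraint on $M(g_{e,\omega})$ removes at most $Ce^{-L^{1/6}}$ from the expectation. Hence $\E Z_\omega\to1$, uniformly in $\omega$.

Now fix $\omega$ and $\omega'$, let $\mathcal E'$ be their set of shared edges, and put $g'=\sum_{e\notin\mathcal E'}g_{e,\omega'}$. By the definition of $A_{\omega'}$ and by \eqref{e:overlap},
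\[
Z_\omega Z_{\omega'}\le\{1+o(1)\}\,\mathcal L(g_\omega+g')\prod_{e\in\mathcal E'}\exp(s_e/2+L^{2/3}).
\]
Since $Z_\omega Z_{\omega'}\le n^C$, the complement of $\Omega(g_\omega+g')$ contributes $o(1)$ to the expectation. So \eqref{e:one} bounds $\E[Z_\omega Z_{\omega'}]$ by $1+o(1)$ times the product on the right. Let $\bar Z$ be the average of $Z_\omega$ over the ball. By \eqref{e:share},
\[
\E\bar Z^2\le\{1+o(1)\}\Big\{1+C\sum_{\mathcal E'\ne\emptyset}\ \prod_{e\in\mathcal E'}n^{-\gamma\kappa_e}e^{L^{2/3}}\Big\}=1+o(1).
\]
Thus $\bar Z\to1$ in probability. With probability tending to one, $A_\omega$ therefore holds for a set of $\omega$ of positive measure. For such $\omega$,
\[
\Gamma_n(g_\omega)\ge\sum_{e\in\mathcal E}s_e-CL^{2/3}\ge2(1-3\gamma)\kappa(m)L-CL^{2/3}.
\]
Taking $\gamma$ small completes the proof.
\end{proof}

\end{document}
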